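# Global Optimality in Separable Dictionary Learning without Zero Atoms: Necessary and Sufficient Dictionary Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable dictionary learning represents $T$ matrix-valued signals of size $G\times V$ using one dictionary for each dimension. Schwab, Haeffele, Vidal and Charon proved that a local minimum of this non-convex problem is global if both dictionaries contain a zero atom with zero coefficients. Their theorem does not say when descent can reach such a point. We replace the zero-atom hypothesis by conditions on the dictionary sizes alone, under which every initialization has a non-increasing path to a global minimum. For regularizers that are homogeneous in the coefficients, the exact worst-case threshold is $GVT+1$ atoms in each dictionary. For the sparse dictionary learning regularizer with $G\le V$, we go below this bound. The first dictionary needs only $TG(G+3)/2$ atoms, however large $V$ is. For large $T$, we show that this is optimal up to an absolute constant, and that our bound for the second dictionary is optimal up to a factor $O(\log(2V/G))$. In particular, spurious valleys persist far beyond the $TG$ atoms that suffice to represent the optimum.

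## 1. Introduction

### 1.1. Dictionary learning

Sparse dictionary learning looks for atoms such that each training signal is close to a combination of a few of them. Since atoms and coefficients are both unknown, the problem is non-convex. When the number of atoms is left free, however, it is equivalent to a convex problem in the reconstructed signals [1].

Haeffele and Vidal [5] used this equivalence to study sums of independently parameterized, positively homogeneous terms. They showed that a local minimum with a zero term is global. They also showed that a global minimum can be reached by a non-increasing path once the number of terms exceeds the dimension of the output. Kim, Mishkin and Pilanci [6] obtain related connectivity results for regularized neural networks.

### 1.2. Separable dictionary learning

For signals $S_1,\dots,S_T\in\mathbb R^{G\times V}$, the separable model is $S_t\approx\Gamma C_t\Psi^\top$, with $\Gamma\in\mathbb R^{G\times r_1}$ and $\Psi\in\mathbb R^{V\times r_2}$. Following the application to diffusion MRI, we call $\Gamma$ the angular and $\Psi$ the spatial dictionary. The terms $\Gamma_i\Psi_j^\top$ share their factors, so the model lies outside the framework of [5]. A footnote there anticipates analogous results for Tucker decompositions, and Schwab et al. [10] proved the analogue of the zero-term theorem.

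Other landscape results concern different objectives. Frandsen and Ge [4] treat exact Tucker decomposition with a smooth balancing penalty. The usual two-factor form of nuclear norm regularization is benign with $\min(G,V)$ columns (see [7, Section 2.2]). The convex regularizer behind separable dictionary learning is a sum of $T$ nuclear norms [10], so one might expect $T\min(G,V)$ atoms to suffice. The dimension count of [5] instead suggests $GVT$. To our knowledge, the correct sizes have not been determined.

### 1.3. Paper contributions

Section 2 recalls the theorem of [10] and shows why its zero-atom hypothesis cannot simply be deleted. Section 3 proves the exact threshold $GVT+1$ for general regularizers. Its sufficiency part adapts [5] and serves as our baseline.

Section 4 contains the main results, which concern the sparse regularizer. For $3\le G\le V$, $\Lambda=\log_2(2V/G)$ and $V'=\min(V,TG)$, they read as follows.

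| | Sufficient (both rows together) | Necessary, whatever the other size |
|---|---|---|
| $r_1$ | $r_1\ge TG(G+3)/2$ | $r_1>TG^2/32$, if $T\ge G^2$ |
| $r_2$ | $r_2\ge TG(G+3)/2$ and $r_2>TG(2V'+G+1)/4$ | $r_2>TGV/(4320\Lambda)$, if $T\ge GV\Lambda$ |

We also give a lower bound of order $TG^2$ for equal sizes that holds for every $T\ge4$. Section 5 evaluates the bounds at dimensions from diffusion MRI.

## 2. Background

### 2.1. Separable dictionary learning as tensor factorization

Let $z=(\Gamma,\Psi,C)$ with $C\in\mathbb R^{r_1\times r_2\times T}$, and let $X(z)$ be the tensor with slices $\Gamma C_t\Psi^\top$. Unmarked norms are Euclidean or Frobenius. The objective is
$$
f(z)=\ell(X(z))+\lambda\Theta(z),\qquad \Theta(z)=\sum_{i,j}\theta(\Gamma_i,\Psi_j,C_{ij}),
$$
where $C_{ij}=(c_{ijt})_t\in\mathbb R^T$, $\lambda>0$, and $\ell$ is finite and convex. The *squared loss* is $\ell(X)=\frac12\|X-S\|^2$.

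As in [10], $\theta$ is a *rank-1 regularizer*. That is, it takes values in $[0,\infty]$, is jointly positively homogeneous of degree 3, vanishes exactly when $\gamma\otimes\psi\otimes c=0$, and tends to infinity with $\|\gamma\otimes\psi\otimes c\|$.

Let $\Omega_\theta(X)$ be the infimum of $\Theta$ over factorizations of $X$ of all sizes. Put $F=\ell+\lambda\Omega_\theta$ and $f_*=\inf F$, so that $f\ge f_*$ at every size. In the sufficiency statements we assume that some factorization of finite size attains $f_*$.

Sparse dictionary learning corresponds to
$$
\theta_0(\gamma,\psi,c)=\|\gamma\|\,\|\psi\|\,\|c\|_1,\qquad\text{for which}\qquad \Omega_{\theta_0}(X)=\sum_t\|X_t\|_*
$$
by [10, Section 4.2]. If $G\le V$, the singular value decompositions of the slices of a minimizer of $F$ attain $f_*$ with at most $TG$ atoms in each dictionary.

### 2.2. Global optimality with zero atoms

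**Theorem 2.1** (from [10]). *Let $\ell$ be differentiable and separable over the samples. A local minimum of $f$ has value $f_*$ if, for some $i$ and $j$, the atoms $\Gamma_i$ and $\Psi_j$ vanish together with row $i$ and column $j$ of every $C_t$.*

No choice of sizes makes all local minima global, as a variant of an example in [4] shows. Take $\theta_0$ and the squared loss, with $S_1=2\lambda e_2e_2^\top$ and the other samples zero. Let all atoms equal $e_1$, and let $C=0$. Near this point $\langle S,X(z)\rangle\le\lambda\Theta(z)$, so it is a local minimum. It is not global. A guarantee based on sizes must therefore allow motion along level sets.

**Definition 2.2.** A *descent path* is a continuous path along which $f$ is non-increasing. The objective is *benign* if from every point of finite value there is a descent path to a point of value $f_*$. A *trap* is a connected component of a sublevel set on which $\inf f>f_*$.

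A benign objective has no trap. When the sizes allow $f_*$ to be attained, a trap is a spurious valley in the sense of [11].

An atom is *idle* if all its coefficients vanish. Idle atoms can be moved freely without changing $f$. Likewise, coefficients attached to a zero atom can be shrunk to zero at no cost, and in constructing paths we do so without comment.

## 3. Global optimality for tensor factorization

We consider regularizers that satisfy
$$
\theta(\gamma,\psi,\alpha c)=\alpha\,\theta(\gamma,\psi,c)\quad\text{for all }\alpha>0. \tag{H}
$$
Every product of three norms has this property.

**Theorem 3.1.**

1. *If (H) holds and $\min(r_1,r_2)>GVT$, then $f$ is benign.*
2. *If $G,V\ge2$ and $\min(r_1,r_2)\le GVT$, then $f$ has a trap for some squared loss and some continuous $\theta$ satisfying (H).*
3. *Without (H), no size suffices, even for $G=V=T=1$.*

The proof starts from the Carathéodory pruning argument used in [5].

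**Lemma 3.2.** *Assume (H), and select some nonzero summands $\Gamma_i\otimes\Psi_j\otimes C_{ij}$ of a point $z$ with $f(z)<\infty$. There is a descent path that only rescales their coefficients, keeps $X(z)$ fixed, and ends with the surviving selected summands linearly independent. For $\theta_0$, the same holds for the summands $c_{ijt}\Gamma_i\otimes\Psi_j\otimes e_t$.*

*Proof.* Let the summands be $a_k$, with costs $\theta_k>0$. If $\sum y_ka_k=0$ with $y\ne0$, choose the sign of $y$ so that $\sum y_k\theta_k\le0$. Some $y_k$ is then negative. Multiply the coefficients of each $a_k$ by $1+sy_k$, and increase $s$ from $0$ until a summand vanishes. Repeat. ∎

*Proof of Theorem 3.1.* **Part 1.** By Lemma 3.2, we may assume that the summands of the starting point $z^0$ are independent. Let $z^*$, of any size, attain $f_*$. List the nonzero summands of both points as $a_k=\gamma_k\otimes\psi_k\otimes c_k$, with costs $\theta_k$. Consider the polytope of pairs $(p,s)$ with $p\ge0$, $0\le s\le1$ and
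$$
\sum_kp_ka_k=(1-s)X(z^0)+sX(z^*),\qquad \sum_kp_k\theta_k=(1-s)\Theta(z^0)+s\Theta(z^*).
$$
By independence, $z^0$ corresponds to a vertex with $s=0$. The polytope contains a point with $s=1$, so some path of edges from this vertex increases $s$ strictly up to $1$.

There are $GVT+1$ equations. In the interior of an edge, at most $GVT+2$ variables are therefore away from their bounds, and $s$ is one of them. Hence each edge of the path involves at most $GVT+1$ summands.

Before traversing an edge, load each new summand into an idle column of $\Gamma$ and an idle column of $\Psi$. The count above guarantees that enough columns are idle. Then follow the edge, giving the $k$-th summand the coefficient vector $p_kc_k$. Along the resulting path, $f$ is a convex function of $s$, bounded below by its value $f_*$ at $s=1$. It is therefore non-increasing.

**Part 2.** By symmetry, let $q=r_1\le\min(r_2,GVT)$. Choose independent unit tensors $a_k=\gamma_k\otimes\psi_k\otimes c_k$, $1\le k\le q$, with pairwise non-parallel $\gamma_k$. Choose $W$ with $\langle W,a_k\rangle=1$ for these $k$. Choose another unit rank-one tensor $a_0$, with $\gamma_0$ parallel to no other $\gamma_k$, such that $\eta=\langle W,a_0\rangle>0$.

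Let $R=\bigcup_{k\ge1}\mathbb R_+a_k$ and $\theta(\gamma,\psi,c)=g(\gamma\otimes\psi\otimes c)$, where
$$
g(a)=\min\Big\{\|a\|+K\operatorname{dist}(a,R),\ \tfrac\eta2\|a\|+K\operatorname{dist}(a,\mathbb R_+a_0)\Big\}.
$$
Fix a closed neighborhood $\mathcal N$ of the lines $\mathbb R\gamma_1,\dots,\mathbb R\gamma_q$ that excludes $\mathbb R\gamma_0$. For large $K$, every $a=\gamma\otimes\psi\otimes c$ with $\mathbb R\gamma\in\mathcal N$ satisfies $g(a)\ge\langle W,a\rangle$, with equality exactly when $a\in R$.

Let $z^0$ have the summands $a_1,\dots,a_q$, and set $X^0=X(z^0)$ and $S=X^0+\lambda W$. Whenever all columns of $\Gamma$ span lines in $\mathcal N$,
$$
f(z)\ge f(z^0)+\tfrac12\|X(z)-X^0\|^2,
$$
with equality exactly when all summands lie in $R$.

Let $Z$ be the closed set of points with $X(z)=X^0$ and all summands in $R$. A point of $Z$ uses all $q$ rays, so its $q$ angular atoms span the lines $\mathbb R\gamma_1,\dots,\mathbb R\gamma_q$. The inequality thus applies near $Z$. It shows that $f=f(z^0)$ on $Z$ and that $Z$ is open in $\{f\le f(z^0)\}$. Finally,
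$$
F(X^0+sa_0)\le f(z^0)-s\lambda\eta/2+s^2/2\qquad(s\ge0),
$$
so $f(z^0)>f_*$. The component of $z^0$ is a trap.

**Part 3.** Let $h:[0,\infty)^2\to[1,3]$ be continuous, with a strict local minimum $h(1,1)=2$ and with $h(2,2)=1$. Set $\theta=|\gamma\psi c|\,h(|\gamma/c|,|\psi/c|)$, and $\theta=0$ when $c=0$. Take the squared loss with $S>2\lambda$. Let every entry of $z^0$ equal $a$, where $r_1r_2a^3=S-2\lambda$.

Near $z^0$ we have $f\ge\frac12(X-S)^2+2\lambda X$, with equality only when all entries agree. Thus $z^0$ is a strict local minimum. It is not global, since the ratios $(2,2)$ give the same $X$ at half the penalty. ∎

## 4. Global optimality for separable dictionary learning

From now on $\theta=\theta_0$. Our main results are the following two theorems.

**Theorem 4.1.** *Let $G\le V$ and $V'=\min(V,TG)$. Suppose that*
$$
\min(r_1,r_2)\ge\frac{TG(G+3)}2\qquad\text{and}\qquad r_2>\frac{TG(2V'+G+1)}4 .
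$$
*Then $f$ is benign. The convex loss need not be differentiable or separable over the samples.*

**Theorem 4.2.** *Let $3\le G\le V$, $\Lambda=\log_2(2V/G)$ and $\lambda>0$. In each of the following cases, the objective with squared loss has a trap for a nonempty open set of data $S$:*

- *(a) $T\ge G^2$ and $\min(r_1,r_2)\le TG^2/32$;*
- *(b) $T\ge GV\Lambda$ and $r_2\le TGV/(4320\Lambda)$, with $r_1$ arbitrary;*
- *(c) $T\ge4$ and $r_1=r_2=\lfloor (T-1)/3\rfloor\, G(G+1)/2$.*

*Whenever $r_1,r_2\ge TG$, these traps are spurious valleys.*

### 4.1. Sufficient sizes

Call a nonzero coefficient $c_{ijt}$ *private* if it is the only nonzero coefficient with spatial index $j$, and *shared* otherwise. After their spatial atoms are optimized, the summands with private coefficients lie in a space whose dimension does not depend on $V$.

**Lemma 4.3.** *For each $t$, there is a descent path that keeps $X(z)$ fixed, changes only the private coefficients of sample $t$ and their spatial atoms, and ends with at most $G(G+1)/2$ such coefficients.*

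*Proof.* Write the corresponding summands of $X_t$ as $g_k\psi_k^\top$, with $g_k=c_{ijt}\Gamma_i\ne0$. The $\psi_k$ can be varied independently without affecting any other summand. Minimize the convex, coercive function $\sum_k\|g_k\|\|\psi_k\|$ over the $\psi_k$, keeping $\sum_kg_k\psi_k^\top$ fixed. The segment to a minimizer is a descent path.

The constraint is linear, so there is a Lagrange multiplier $W\in\mathbb R^{G\times V}$. Whenever $\psi_k\ne0$, it satisfies $W^\top g_k=\|g_k\|\psi_k/\|\psi_k\|$. Each summand is thus a multiple of $g_kg_k^\top W$. All of them lie in $\{PW:P=P^\top\}$, which has dimension at most $G(G+1)/2$. Apply Lemma 3.2. ∎

*Proof of Theorem 4.1.* The rows of $X_1,\dots,X_T$ span a subspace of dimension at most $V'$. Shrink to zero, at a common rate, the components of all spatial atoms orthogonal to it. This fixes $X(z)$ and does not increase $\Theta$. Lemma 3.2 then leaves at most $GV'$ nonzero coefficients per sample.

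Apply Lemma 4.3 to every sample. Each non-idle spatial atom carries either one private coefficient or at least two shared ones. The number of such atoms is therefore at most
$$
\frac T2\Big(GV'+\frac{G(G+1)}2\Big)<r_2,
$$
so some spatial atom is idle.

If a shared coefficient $c_{ijt}$ remains, move the idle atom to $\Psi_j$ and transfer the coefficient to it linearly. This leaves $f$ unchanged. After the transfer, each sample has as many nonzero coefficients as before, and fewer coefficients are shared. Apply Lemma 4.3 again and repeat.

The process ends with all coefficients private, and hence with at most $TG(G+1)/2$ nonzero coefficients. Each dictionary now has at least $TG$ idle atoms. Move these to the singular vectors of the slices of a minimizer $X^*$ of $F$. Multiply the old coefficients by $1-s$, and set the new ones to $s$ times the singular values. If $X$ and $\Theta$ are the values before this step, the objective becomes
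$$
\ell\big((1-s)X+sX^*\big)+\lambda(1-s)\Theta+\lambda s\sum_t\|X_t^*\|_* .
$$
This is convex in $s\in[0,1]$ and attains its minimum $f_*$ at $s=1$, so it is non-increasing. ∎

### 4.2. From exact factorizations to traps

To remove the scaling symmetries, we describe $z$ by its array of terms $A_{ijt}=c_{ijt}\Gamma_i\Psi_j^\top$. The set $\mathcal A$ of these arrays is closed, as one sees by normalizing the atoms. Since $X_t=\sum_{i,j}A_{ijt}$ and $\Theta=\sum\|A_{ijt}\|$, the objective with squared loss is a continuous, coercive function on $\mathcal A$.

**Lemma 4.4.** *Let $A^0\in\mathcal A$ have $X_T(A^0)=0$. Suppose that a relatively open neighborhood $\mathcal U\subset\mathcal A$ of $A^0$ and a unit vector $\omega\in\mathbb R^V$ satisfy:*

1. *every $A\in\partial\mathcal U$ with $X(A)=X(A^0)$ has $\Theta(A)>\Theta(A^0)$;*
2. *no term of any $A\in\overline{\mathcal U}$ has row space $\mathbb R\omega$.*

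*Then for every $\lambda>0$, the objective with squared loss has a trap for a nonempty open set of data.*

*Proof.* Scaling $S$, $C$ and $\lambda$ together multiplies $f$ by a constant, so it suffices to treat one $\lambda$. Set $S_t=X_t(A^0)$ for $t<T$ and $S_T=2\lambda e_1\omega^\top$. Then $f(A^0)=\lambda\Theta(A^0)+2\lambda^2$. Every $A$ with $f(A)\le f(A^0)$ satisfies
$$
\Theta(A)\le\Theta(A^0)+2\lambda,\qquad \|X(A)-S\|^2\le2\lambda\Theta(A^0)+4\lambda^2 .
$$
If such points existed on $\partial\mathcal U$ for a sequence $\lambda\to0$, a limit point would contradict condition 1. Hence $\min_{\partial\mathcal U}f>f(A^0)$ for small $\lambda$. The component of $\{z:f(z)\le f(A^0)\}$ through a factorization with array $A^0$ therefore maps into $\mathcal U$.

By singular value shrinkage [2], a point of value $f_*$ has $X_T=\lambda e_1\omega^\top$ and $\sum_{i,j}\|A_{ijT}\|=\lambda$. By equality in the triangle inequality, one of its terms is a positive multiple of $e_1\omega^\top$. Condition 2 and coercivity give $\min_{\overline{\mathcal U}}f>f_*$, so the component is a trap.

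Both strict inequalities persist under small changes of $S$. ∎

### 4.3. Locking both dictionaries

Our first construction uses three samples to immobilize $G(G+1)/2$ atoms in each dictionary. Isolated solutions with linearly independent terms also occur in [6]. Here the directions of the atoms must be pinned down as well.

*Proof of Theorem 4.2(c).* Identify $\mathbb R^G$ with the zero-sum subspace of $\mathbb R^{G+1}$, and embed it in $\mathbb R^V$. For each pair $\alpha=\{a,b\}$ with $a<b$, let $\gamma_\alpha=(e_a-e_b)/\sqrt2$. The $G(G+1)/2$ matrices $\gamma_\alpha\gamma_\alpha^\top$ are independent, as their off-diagonal entries show. The coordinate permutations
$$
\pi_1=\mathrm{id},\qquad \pi_2=(1\,2),\qquad \pi_3=(1\,2\cdots G+1)
$$
permute the lines $\mathbb R\gamma_\alpha$ and generate the symmetric group.

For $\kappa=1,\dots,\lfloor(T-1)/3\rfloor$, draw independent uniform rotations $R_\kappa,R'_\kappa$ of $\mathbb R^G$. Use the angular atoms $R_\kappa\gamma_\alpha$ and the spatial atoms $R'_\kappa\gamma_\alpha$. For the sample $t=(\kappa,\nu)$, $\nu\in\{1,2,3\}$, put $Q_t=R'_\kappa\pi_\nu R_\kappa^{-1}$. Give this sample the terms $(R_\kappa\gamma_\alpha)(Q_tR_\kappa\gamma_\alpha)^\top$, one for each $\alpha$, using coefficients $\pm1$. The remaining samples have no terms. This defines $A^0$. Almost surely, for $t=(\kappa,\nu)$, the vector $Q_t\Gamma_i$ is parallel to $\Psi_j$ only when $A^0_{ijt}\ne0$.

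Let $A$ be close to $A^0$, with $X(A)=X(A^0)$ and $\Theta(A)\le\Theta(A^0)$. Its atoms span lines close to the original ones. Pairing $X_t$ with $Q_t^\top$ and using Cauchy–Schwarz gives $\Theta(A)\ge\Theta(A^0)$, so equality holds. Thus every term of sample $t=(\kappa,\nu)$ has the form $p\,\gamma(Q_t\gamma)^\top$, and the other samples have no terms. In particular, $A$ has the same support as $A^0$.

Fix $\kappa$ and undo the two rotations. The sample $(\kappa,1)$ shows that the angular and spatial atoms indexed by $\alpha$ span the same line $l_\alpha$. The other two samples give $l_{\pi\alpha}=\pi l_\alpha$ for $\pi=\pi_2,\pi_3$, and hence for every permutation $\pi$.

The transposition of the two elements of $\alpha$ is the reflection along $\gamma_\alpha$, and it must preserve $l_\alpha$. So $l_\alpha$ is parallel or orthogonal to $\gamma_\alpha$, and by closeness it is parallel. Independence of the $\gamma_\alpha\gamma_\alpha^\top$ now gives $A=A^0$.

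Lemma 4.4 applies to a small ball around $A^0$, with any $\omega$ that is not parallel to a spatial atom. ∎

### 4.4. Locking one dictionary

We next immobilize $\Psi$ while allowing arbitrarily many angular atoms. We need two ingredients, both proved in Appendix A.

**Lemma 4.5.** *Let $n\ge2$, $N=n(n+1)/2$ and $J\ge1$. There are an $N$-regular graph on $J(N+1)$ vertices, subspaces $L_v\subset\mathbb R^{2n-1}$ indexed by its vertices, and unit vectors $\gamma_e$ indexed by its edges, such that:*

1. *$L_v\cap L_w=\mathbb R\gamma_e$ for $e=\{v,w\}$, and $\gamma_e\notin L_u$ for $u\notin e$;*
2. *for each $v$, the tensors $\gamma_e\otimes\gamma_e$ with $e\ni v$ are independent.*

For $m\ge0$, put $d_m=\frac92(3^m-1)$. Put $h_0=1$, and $h_m=9m3^m$ for $m\ge1$.

**Lemma 4.6.** *There are a set $\mathcal X$ of size $9^m$, vectors $u_x\in\mathbb R^{d_m}$ ($x\in\mathcal X$) of common squared norm $\rho$, a list of $D$ partitions of $\mathcal X$ with $h_m$ cells in total, and a vector $\zeta_\tau$ for each cell $\tau$, with the following properties. Cells of different partitions are counted separately, and a subset of $\mathcal X$ is called free if its vectors $(1,u_x)$ are independent.*

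1. *$\langle\zeta_\tau,u_x\rangle=\rho$ if $x\in\tau$, and $\langle\zeta_\tau,u_x\rangle<\rho$ otherwise.*
2. *$\sum_{\tau\ni x}\zeta_\tau=Du_x$.*
3. *Every cell is free. Any two partitions are joined by a chain in which consecutive partitions have a common coarsening with free cells.*

Lemma 4.5 will fix the leading part of each atom at the intersection of two subspaces. Lemma 4.6 will then fix up to $9^m$ small perturbations of that leading part.

**Proposition 4.7.** *Let $G$ and $V$ be in either order, with $2n-1\le G$ and $(2n-1)(d_m+1)\le V$. If*
$$
J(N+1)h_m<T\qquad\text{and}\qquad r_2\le9^m\min\{r_1,\ JN(N+1)/2\},
$$
*then the conclusion of Lemma 4.4 holds.*

*Proof.* **Construction.** Regard $E=\mathbb R^{2n-1}$ as a subspace of $\mathbb R^G$. Write $\mathbb R^V=E'\oplus(E\otimes\mathbb R^{d_m})$ orthogonally, with $E\subset E'$.

Index the spatial atoms by $r_2$ distinct pairs $k=(e,x)$ involving at most $r_1$ edges. Below, $e$ and $x$ always denote the components of $k$. Index $J(N+1)h_m$ of the samples by the pairs $t=(v,\tau)$. The other samples, including the last, are zero. Write $k\sim t$ if $v\in e$ and $x\in\tau$. Let $n_t=\#\{k:k\sim t\}$ and $M=\sum_tn_t$.

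Let $\Gamma$ contain the vectors $\gamma_e$ that are needed. For a small $\varepsilon>0$, let $\Psi_k=(\gamma_e,\ \varepsilon\gamma_e\otimes u_x)$. The array $A^0$ has the term $\gamma_e\Psi_k^\top$ in sample $t$ whenever $k\sim t$. Thus $\Theta(A^0)=M\sqrt{1+\varepsilon^2\rho}$.

For $A\in\mathcal A$, let $B_{kt}$ be the matrix $\sum_iA_{ikt}$ with its second block of columns divided by $\varepsilon$. The array $B^0$ obtained from $A^0$ does not depend on $\varepsilon$. Set
$$
\mathcal U=\{A:\|B-B^0\|<\delta\}.
$$
For fixed $k$, the rows of all the $B_{kt}$ are multiples of one vector. For small $\delta$, we can therefore write on $\overline{\mathcal U}$
$$
B_{kt}=b_{kt}(g_k,y_k)^\top,\qquad \|g_k\|=1,
$$
where $(b_{kt},g_k,y_k)\to(\mathbf 1_{k\sim t}\gamma_e,\ \gamma_e,\ \gamma_e\otimes u_x)$ as $\delta\to0$, uniformly in $\varepsilon$. Condition 2 of Lemma 4.4 follows for small $\delta$, with any fixed $\omega\in E$ that is parallel to no $\gamma_e$.

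We fix $\delta$ small enough for the estimates below, none of which depends on $\varepsilon$. Suppose that condition 1 fails along a sequence $\varepsilon\to0$. We obtain arrays with $\|B-B^0\|=\delta$ and
$$
\sum_kb_{kt}(g_k,y_k)^\top=\sum_{k\sim t}\gamma_e(\gamma_e,\gamma_e\otimes u_x)^\top\quad\text{for all }t, \tag{1}
$$
$$
\sum_{k,t}\|b_{kt}\|\sqrt{1+\varepsilon^2\|y_k\|^2}\le M\sqrt{1+\varepsilon^2\rho}. \tag{2}
$$
We show that a limit of these arrays equals $B^0$, which is a contradiction.

**Step 1: the leading parts are fixed.** Let $P_v$ be the orthogonal projection onto $L_v$. For $t=(v,\tau)$, the first block of (1) gives $\sum_k\langle b_{kt},P_vg_k\rangle=n_t$. Hence $\sum\|b_{kt}\|\ge M$. Subtracting this from (2) gives
$$
\sum_{k,t}\|b_{kt}\|\big(\sqrt{1+\varepsilon^2\|y_k\|^2}-1\big)\le M\big(\sqrt{1+\varepsilon^2\rho}-1\big).
$$
Divide by $\varepsilon^2$ and pass to a convergent subsequence, here and in (2). We keep the same notation for the limit and put $p_{kt}=\|b_{kt}\|$. The limit satisfies (1), $\|B-B^0\|=\delta$, and
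$$
\sum_{k,t}p_{kt}=M,\qquad \sum_{k,t}p_{kt}\|y_k\|^2\le M\rho. \tag{3}
$$

The equality forces $b_{kt}=0$ on the zero samples. For $t=(v,\tau)$, it forces $g_k\in L_v$ and $b_{kt}=p_{kt}g_k$ whenever $p_{kt}>0$. Since $p_{kt}>0$ for $k\sim t$, the vector $g_k$ lies in the subspaces at both ends of $e$. By Lemma 4.5, $g_k=\gamma_e$, and $p_{kt}=0$ unless $v\in e$. From now on we consider only pairs $(k,t)$ with $v\in e$.

**Step 2: the coefficients of an atom are tied together.** Let $\sigma=\sum_{k\not\sim t}p_{kt}$. Fix a vertex $v$, two consecutive partitions $\mathcal P,\mathcal P'$ as in Lemma 4.6, and a cell $Z$ of their common coarsening. Sum (1) over the samples $(v,\tau)$ with $\tau\in\mathcal P$ and $\tau\subset Z$, and subtract the corresponding sum for $\mathcal P'$. The right-hand sides cancel. Writing $\mathcal P(x)$ for the cell containing $x$, we get
$$
\sum_{k:\ v\in e,\ x\in Z}\big(p_{k,(v,\mathcal P(x))}-p_{k,(v,\mathcal P'(x))}\big)\,\gamma_e\otimes(\gamma_e,y_k)=O(\sigma).
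$$
The tensors in this sum are close to $\gamma_e\otimes\gamma_e\otimes(1,u_x)$. The latter are independent, since they belong to the tensor product of two independent families. Each coefficient difference is therefore $O(\sigma)$, uniformly for small $\delta$.

Let $\bar p_{kv}>0$ be the coefficient $p_{k,(v,\mathcal P(x))}$ for one fixed partition $\mathcal P$. Following the chains in Lemma 4.6 gives
$$
|p_{kt}-\bar p_{kv}|\le K\sigma\qquad\text{for }k\sim t=(v,\tau), \tag{4}
$$
with $K$ independent of small $\delta$.

**Step 3: the perturbations are fixed.** Define
$$
q_{kt}=\|y_k\|^2-2\langle\gamma_e\otimes\zeta_\tau,y_k\rangle+\rho .
$$
Apply the linear functional $\gamma\otimes y\mapsto\langle\gamma\otimes\zeta_\tau,y\rangle$ to the second block of (1). This gives $\sum_kp_{kt}\langle\gamma_e\otimes\zeta_\tau,y_k\rangle=\rho n_t$. By (3),
$$
\sum_{k,t}p_{kt}q_{kt}=\sum_{k,t}p_{kt}\|y_k\|^2-M\rho\le0 .
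$$
Property 2 of Lemma 4.6 gives $\sum_{\tau\ni x}q_{k,(v,\tau)}=D\|y_k-\gamma_e\otimes u_x\|^2$. By property 1, as $\delta\to0$, the number $q_{kt}$ tends to $0$ if $k\sim t$, and otherwise stays above a fixed $\mu>0$. Using (4), we conclude that
$$
0\ge D\sum_k\sum_{v\in e}\bar p_{kv}\|y_k-\gamma_e\otimes u_x\|^2+\sigma\Big(\mu-KM\max_{k\sim t}|q_{kt}|\Big).
$$
The last bracket is positive for small $\delta$. Thus $\sigma=0$ and $y_k=\gamma_e\otimes u_x$.

Equation (1) now reads $\sum_{k\sim t}(p_{kt}-1)\,\gamma_e\otimes\gamma_e\otimes(1,u_x)=0$. These tensors are independent because cells are free, so $p_{kt}=1$ for $k\sim t$. Hence $B=B^0$. This contradiction shows that Lemma 4.4 applies for small $\varepsilon$. ∎

*Proof of Theorem 4.2(a) and (b).* Let $n=\lfloor(G+1)/2\rfloor$, so that $N\ge G^2/8$ and $N+1\le G^2/2$. Whenever $(N+1)h_m<T$, take the largest $J$ with $J(N+1)h_m<T$. Then $J(N+1)h_m\ge T/2$, and so
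$$
\frac{JN(N+1)}2\ge\frac{TG^2}{32h_m}. \tag{5}
$$

For (a), take $m=0$. If $r_2\le r_1$, apply Proposition 4.7. Otherwise apply it to the transposed problem.

For (b), note that $T\ge G^2$. If $V<15G$ or $r_1\le TG^2/32$, case (a) applies. Otherwise choose $m\ge1$ with $5\cdot3^m\le V/G<15\cdot3^m$. Then $m\le\Lambda$, and
$$
(2n-1)(d_m+1)\le5G\,3^m\le V,\qquad (N+1)h_m\le\tfrac9{10}GV\Lambda<T .
$$
By (5), Proposition 4.7 covers every $r_2$ up to
$$
9^m\frac{TG^2}{32h_m}=\frac{TG^2\,3^m}{288m}\ge\frac{TGV}{4320\Lambda}.\qquad∎
$$

## 5. Application to diffusion magnetic resonance imaging

The phantom experiment of [10] has $G=64$, $V=144$ and $T=100$. At these dimensions, $6{,}400$ atoms per dictionary always represent the optimum. Nevertheless, Theorem 4.2(c) gives an open set of data with a spurious valley at $r_1=r_2=68{,}640$. Theorem 4.1 excludes spurious valleys once $r_1\ge214{,}400$ and $r_2>564{,}800$.

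The gain over the dimension count is largest for whole volumes. For $G=T=100$ and $V=10^6$, that count requires more than $10^{10}$ atoms in each dictionary. Theorem 4.1 requires $515{,}000$ angular atoms and about $5\times10^7$ spatial atoms.

These are worst-case statements. They do not predict how often an algorithm meets a trap on imaging data.

## 6. Conclusion

We have replaced the zero-atom hypothesis in separable dictionary learning by size conditions that guarantee a descent path to the optimum from every initialization. For large $T$, the required angular size is of order exactly $TG^2$. The required spatial size is of order $TGV$ when $V=O(G)$, and in general is determined up to a factor $O(\log(2V/G))$. We have not closed this logarithmic gap, nor determined the two separate thresholds for small $T$.

## Appendix A

*Proof of Lemma 4.5.* First take the complete graph on $N+1$ vertices. Write $L_v=\ker H_v$ with $H_v\in\mathbb R^{(n-1)\times(2n-1)}$. Let $\gamma_{vw}$ be the vector of signed maximal minors of the matrix obtained by stacking $H_v$ and $H_w$. When it is nonzero, it spans $L_v\cap L_w$.

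For fixed $v$, the Gram determinant of the $N$ tensors $\gamma_{vw}\otimes\gamma_{vw}$ is a polynomial in the entries of the matrices. It is not identically zero. Indeed, squares of vectors of an $n$-dimensional $L_v$ span a space of dimension $N$. Moreover, any line in $L_v$ equals $L_v\cap L_w$ when $L_w$ is the sum of that line and a complement of $L_v$.

Choose matrices at which all $N+1$ polynomials are nonzero, and normalize the $\gamma_{vw}$. If $\gamma_{vw}\in L_u$ for a third vertex $u$, then $\gamma_{vw}$ is parallel to $\gamma_{vu}$, contradicting independence.

For general $J$, take $J$ disjoint copies and rotate them independently at random. Since $n\ge2$, the subspaces are proper. Almost surely, no vector of one copy lies in a subspace of another. ∎

*Proof of Lemma 4.6.* For $m=0$, take one point and one partition, with $\rho=0$. For $m\ge1$ we use polynomial residues, in the manner of the digital nets of Faure [3] and Niederreiter [8]. The quadratic problem for which this system is designed, namely (1) and (3), is a tensorized form of the dual quantization problem of Pagès and Wilbertz [9].

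Let $\mathcal X$ be the set of polynomials in $\mathbb F_3[\xi]$ of degree less than $2m$. Use one coordinate for each triple $(\alpha,i,a)$, where $\alpha\in\mathbb F_3$, $1\le i\le m$, and $a$ is a residue modulo $(\xi-\alpha)^i$. There are $3\sum_{i=1}^m3^i=d_m$ coordinates. Let $e_{\alpha,i}(x)$ be the coordinate vector of the residue of $x$, and set
$$
u_x=\sum_{\alpha,i}e_{\alpha,i}(x),\qquad \rho=D=3m.
$$

Let $\mathcal P_{\alpha,i}$ be the partition by residues modulo $(\xi-\alpha)^i(\xi-\alpha-1)^{m+1-i}$. These $3m$ partitions have $3^{m+1}$ cells each, which makes $h_m$ cells in total. For a cell $\tau$ of $\mathcal P_{\alpha,i}$ and any $x\in\tau$, put
$$
\zeta_\tau=\tfrac D2\big(e_{\alpha,i}(x)+e_{\alpha+1,m+1-i}(x)\big).
$$
Property 1 follows from the Chinese remainder theorem. Property 2 holds because each $e_{\alpha,i}(x)$ occurs in exactly two of the vectors $\zeta_\tau$ with $\tau\ni x$.

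For property 3, let $\mathcal Q_{\alpha,i}$ be the partition by residues modulo $(\xi-\alpha)^i(\xi-\alpha-1)^{m-i}$. Two distinct members of one of its cells have different residues modulo $(\xi-\alpha-2)^m$. Otherwise their difference would be divisible by a polynomial of degree $2m$. Each $u_x$ in the cell thus has a nonzero coordinate that no other member uses, so the cell is free.

The partition $\mathcal Q_{\alpha,i}$ coarsens $\mathcal P_{\alpha,i}$. It also coarsens $\mathcal P_{\alpha,i+1}$ if $i<m$, and $\mathcal P_{\alpha-1,1}$ if $i=m$. These relations connect all $3m$ partitions. ∎
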